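# Convergence of SogCLR for Global Contrastive Learning: One Tracking Lemma Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main convergence theorem for SogCLR, the small-batch contrastive learning algorithm of Yuan et al. The theorem bounds the expected squared gradient norm of the global contrastive objective by $O(\frac1{\eta T}+\frac{\beta+\gamma}{B}+\epsilon^2)$. The existing analysis derives different error recursions for the per-image scalars and for the momentum, and joins them in a weighted Lyapunov function. We measure every moving average just *before* it is refreshed, and expand the objective at the *end* of each step. Both errors then become instances of one elementary tracking lemma, and the theorem follows by applying that lemma twice. The proof covers the full parameter range of the original statement and gives explicit constants.

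## 1 Introduction

Contrastive learning trains an encoder to score two views of one image as more similar than views of different images. SimCLR [2] makes this comparison inside a mini-batch, and its accuracy falls when the batch is small. Yuan et al. [1] introduced a global contrastive objective, which compares each image with the whole data set, and an algorithm, SogCLR, which stores one scalar per image to estimate the normalizing term. Their main result [1, Theorem 2] shows that, for any batch size, the gradient norm can be driven down to a level $\epsilon$ set by the variability of the augmentations.

Their proof has four parts:

1. A descent inequality, quoted from [4].
2. A recursion for the momentum error, obtained by splitting it into five vectors and bounding their cross products.
3. A recursion for the error of the scalars. It is stated without proof in [1] and appears as [3, Lemma 2]. It requires $\gamma\le1/5$, and it must retain a negative multiple of $\|u_{t+1}-u_t\|^2$ to cancel a term created by part 2.
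4. A Lyapunov function that combines the three inequalities with tuned weights.

The cancellation in part 3 comes from a mismatch of indices. The analysis tracks $u_t-g(w_t)$, whereas the gradient estimator uses $u_{t-1}$. We therefore track $u_{t-1}-g(w_t)$. Expanding the objective at the end of a step makes the relevant momentum error $v_{t-1}-\nabla F(w_t)$, which has the same form. Our contributions are as follows.

- We prove one lemma about a moving average that is refreshed at random times and follows a moving target. Its proof uses only convexity of the square and the triangle inequality. It replaces parts 2 and 3.
- We deduce [1, Theorem 2] at full strength. The argument has no five-term expansion, no block-coordinate analysis, no term $\|u_{t+1}-u_t\|^2$ and no Lyapunov weights. It holds for every $\gamma\in(0,1]$.
- With a few more lines, we treat the second objective of [1] and Adam-style updates with bounded preconditioners.

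The algorithm and its rate are due to [1]; our contribution is the proof. It is given in full in Appendices A and B and uses no result from the papers we cite.

## 2 Related Work

**Coupled compositional optimization.** Qi et al. [5] used per-example moving averages for objectives of the form $\frac1n\sum_if(g_i(w))$. The closest analysis to that of [1] is Wang and Yang's analysis of SOX [3], which has essentially the same updates as SogCLR. It treats the scalar update as stochastic block coordinate descent, and it is the simplest complete proof of this rate known to us. Mehta et al. [6] recently analyzed SogCLR through SOX and made the dependence on the initial errors explicit. Other work changes the estimator [7] or allows non-smooth functions [8].

**Moving-average estimators.** One-step mean-square bounds for a moving average go back at least to Wang, Fang and Liu [9]. Ghadimi, Ruszczyński and Wang [10] average both the inner value and the gradient. Guo et al. [4] apply such bounds to several estimators and to adaptive step sizes. The first step of our Lemma 1 is a bound of this standard kind, with the target held fixed. Keeping the negative squared step length in the descent inequality is also standard [4, 11].

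**Small-gain arguments.** Bounding the norms of whole sequences in terms of one another, instead of building a Lyapunov function, is the small-gain method of control theory. Olshevsky and Gharesifard [12] apply it to time-averaged errors in actor-critic methods. We borrow this viewpoint, but need no small-gain theorem.

## 3 Analyzing the Global Contrastive Objective

**Notations.** The training images are $\mathcal D=\{x_1,\dots,x_n\}$, and $\mathcal A,\mathcal A'$ are independent uniform draws from a finite set $\mathcal P$ of augmentations. The collection $\mathcal S_i$ contains all augmented copies of the images other than $x_i$. The encoder $E(\cdot)$ is differentiable in its parameter $w\in\mathbb R^d$ and satisfies $\|E(\cdot)\|\le1$. For a temperature $\tau>0$ and a collection $\mathcal S$ of images, put

$$
g_i(w;\mathcal A,\mathcal S)=\frac1{|\mathcal S|}\sum_{z\in\mathcal S}\exp\big(E(\mathcal A(x_i))^\top E(z)/\tau\big).
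$$

We abbreviate $g_i(w;\mathcal A)=g_i(w;\mathcal A,\mathcal S_i)$ and $g_i(w)=\mathbb E_{\mathcal A}\,g_i(w;\mathcal A)$.

### 3.1 The V1 Objective

Fix $\varepsilon_0>0$. Let $f(u)=\tau\ln(\varepsilon_0+u)$ and $F_1(w)=-\mathbb E_{i,\mathcal A,\mathcal A'}[E(\mathcal A(x_i))^\top E(\mathcal A'(x_i))]$. Up to an additive constant, the V1 global contrastive objective (GCO) of [1] is

$$
F(w)=F_1(w)+\frac1n\sum_{i=1}^n\mathbb E_{\mathcal A}\,f\big(g_i(w;\mathcal A)\big).
$$

It is bounded, because all similarity scores lie in $[-1,1]$.

### 3.2 Convergence of SogCLR for the V1 GCO

Each iteration draws a fresh uniform batch $\mathcal B$ of $B\le n$ images, with or without replacement. Each draw receives its own independent pair $\mathcal A,\mathcal A'$. We write $\mathcal B_i$ for the augmented negatives of the anchor $x_i$, and $F_1(w;\mathcal B)$ for the batch estimate of $F_1$. A given image belongs to the batch with probability $q=B/n$ without replacement, and $q=1-(1-1/n)^B$ with replacement. In both cases $q\ge B/(2n)$.

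**Algorithm 1: SogCLR [1].** Choose $w_0\in\mathbb R^d$ and $u_0\in[0,\infty)^n$, and set $v_0=0$, $w_1=w_0$. For $t=1,\dots,T$:

1. Draw $\mathcal B$. For $x_i\in\mathcal B$, let $\hat g_i(w)=\frac12\big(g_i(w;\mathcal A,\mathcal B_i)+g_i(w;\mathcal A',\mathcal B_i)\big)$.
2. Set $u_{i,t}=(1-\gamma)u_{i,t-1}+\gamma\hat g_i(w_t)$ if $x_i\in\mathcal B$, and $u_{i,t}=u_{i,t-1}$ otherwise.
3. Set $m_t=\nabla F_1(w_t;\mathcal B)+\frac1B\sum_{x_i\in\mathcal B}f'(u_{i,t-1})\nabla\hat g_i(w_t)$.
4. Set $v_t=(1-\beta)v_{t-1}+\beta m_t$ and $w_{t+1}=w_t-\eta v_t$.

Every argument of $f'$ lies in the smallest interval that contains $[e^{-1/\tau},e^{1/\tau}]$ and all the $u_{i,0}$. On that interval, let $|f'|\le C_f$ and let $f'$ be $L_f$-Lipschitz. The remaining conditions are taken from [1, Appendix B and Assumption 2].

**Assumption 1.** For all $w$, $i$ and $\mathcal A$:

- **(a)** $\nabla F$ is $L_F$-Lipschitz, and $\|\nabla g_i(w;\mathcal A)\|\le C_g$.
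- **(b)** $\mathbb E\|\nabla F_1(w;\mathcal B)-\nabla F_1(w)\|^2\le\sigma^2/B$.
- **(c)** Given the anchor $x_i$ and its augmentation, $g_i(w;\mathcal A,\mathcal B_i)$ and $\nabla g_i(w;\mathcal A,\mathcal B_i)$ are unbiased for $g_i(w;\mathcal A)$ and $\nabla g_i(w;\mathcal A)$. Each has variance at most $\sigma^2/B$.
- **(d)** $\mathbb E_{\mathcal A,\mathcal A'}\mathbb E_{z\sim\mathcal S_i}|E(\mathcal A(x_i))^\top E(z)-E(\mathcal A'(x_i))^\top E(z)|^2\le\epsilon^2$.

When sampling with replacement, the sum in step 3 runs over all $B$ draws, while step 2 refreshes a repeated image once, from its first copy. Condition (c) is then understood both for each position of the batch and for the copy used in step 2. Different anchors may share their negatives.

To state explicit constants, put

$$
\Delta=F(w_0)-\inf F,\qquad U_0=\frac1n\sum_i|u_{i,0}-g_i(w_0)|,
$$

$$
\kappa=e^{1/\tau}/\tau,\qquad \sigma_m=\sigma+C_f\sigma+C_fC_g .
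$$

**Theorem 1** (Theorem 2 of [1]). *Let Assumption 1 hold, let $\beta,\gamma\in(0,1]$, and let $\eta>0$ satisfy*

$$
\eta\left(\frac{L_F}{\beta}+\frac{L_fC_g^2}{q\gamma}\right)\le\frac14. \tag{1}
$$

*If $t'$ is drawn uniformly from $\{1,\dots,T\}$, independently of the run, then*

$$
\mathbb E\|\nabla F(w_{t'})\|^2\le\frac{2\Delta}{\eta T}+2R^2=O\left(\frac1{\eta T}+\frac{\beta+\gamma}{B}+\epsilon^2\right),
$$

*where*

$$
R=\frac{\|\nabla F(w_0)\|}{\sqrt{\beta T}}+\sigma_m\sqrt{\frac\beta B}+L_fC_g\left(\frac{U_0}{\sqrt{q\gamma T}}+\sigma\sqrt{\frac\gamma B}+2\kappa\epsilon\right).
$$

**Remark:** Condition (1) holds whenever

$$
\eta\le\min\left\{\frac{\beta}{6L_F},\ \frac{\gamma B}{50L_fnC_g^2}\right\},
$$

since $\frac16+\frac1{25}<\frac14$. This minimum is the step size chosen in the proof in [1], and the condition $\gamma\le n/B$ stated there is automatic. For $T\ge n$, take $\beta=\sqrt{B/T}$, $\gamma=\sqrt{n/T}$ and $\eta$ equal to this minimum. The bound becomes $O(\frac1{\sqrt{BT}}+\frac{\sqrt n}{B\sqrt T}+\epsilon^2)$, which is the rate of [1], including its speed-up in $B$.

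### 3.3 Convergence of SogCLR for the V2 GCO

The second objective of [1] averages over the augmentation before taking the logarithm:

$$
F_{v2}(w)=F_1(w)+\frac1n\sum_{i=1}^nf\big(g_i(w)\big).
$$

Here $u_i$ estimates exactly the argument of $f$, so the error floor disappears.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold with $F_{v2}$ in place of $F$. Suppose that, for all $w$ and $i$, the variance of $\hat g_i(w)$ given $x_i\in\mathcal B$ is at most $\sigma_u^2$. Then*

$$
\mathbb E\|\nabla F_{v2}(w_{t'})\|^2=O\left(\frac1{\eta T}+\frac\beta B+\gamma\sigma_u^2\right).
$$

**Remark:** Lemma 2 shows that one may take $\sigma_u=\sigma/\sqrt B+\kappa\epsilon$, and (d) always holds with $\epsilon=2$. So the bound tends to zero under the parameter choice above. Theorem 3 of [1] has $\gamma/B$ as its last term, which is the case $\sigma_u^2=O(1/B)$. Lemma 3 of [1] uses this variance bound implicitly. It does not follow from (c), because the anchor is augmented only twice whatever the batch size, and we do not claim the term $\gamma/B$ without it. In Theorem 1 the extra variance is absorbed by $\epsilon^2$.

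## 4 Extensions

**Adam-style updates.** Yuan et al. also suggest an Adam-style step. Our proof covers it under a bounded-preconditioner condition of the kind used in [4].

**Corollary 1.** *Replace the parameter update by $w_{t+1}=w_t-\eta H_tv_t$. Here $H_t$ is a symmetric matrix determined by the samples of iterations $1,\dots,t$, and $cI\preceq H_t\preceq I$ for a constant $c\in(0,1]$. If the hypotheses of Theorem 1 hold with $c/4$ on the right of (1), then*

$$
\mathbb E\|\nabla F(w_{t'})\|^2\le\frac1c\left(\frac{2\Delta}{\eta T}+2R^2\right).
$$

## 5 Conclusion

The scalars and the momentum of SogCLR obey the same tracking inequality. Applying it twice shows that, in a time-averaged norm, the search direction differs from the gradient by at most half its own length plus a small remainder. The descent inequality tolerates such an error, and the theorem of Yuan et al. follows.

## A Notation for the Proofs

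The *history* at iteration $t$ consists of the samples of iterations $1,\dots,t-1$. It determines $w_t$, $u_{t-1}$ and $v_{t-1}$, and $\mathbb E_t$ denotes expectation given it. For a random sequence $X_t$ and a random vector $X$, write

$$
\|X_t\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|X_t\|^2\Big)^{1/2},\qquad \operatorname{sd}(X)=\big(\mathbb E\|X-\mathbb EX\|^2\big)^{1/2}.
$$

Both obey the triangle inequality. All such quantities below are finite, since $\mathcal D$ and $\mathcal P$ are finite. The quantity to be bounded in Theorem 1 is $\|\nabla F(w_t)\|_T^2$.

## B Proof of Theorem 1

**Lemma 1** (Tracking). *Let $\phi$ be a $\Lambda$-Lipschitz map from $\mathbb R^d$ to a Euclidean space, let $\theta,\pi\in(0,1]$, and fix $a_0$. Suppose that in iteration $t$, given the history, a refresh*

$$
a_t=(1-\theta)a_{t-1}+\theta y_t
$$

*takes place with probability $\pi$, and that otherwise $a_t=a_{t-1}$. Suppose that, given the history and a refresh, $y_t$ has mean $\phi(w_t)+b_t$ and $\operatorname{sd}(y_t)\le s$. Then*

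$$
\|a_{t-1}-\phi(w_t)\|_T\le\|b_t\|_T+s\sqrt\theta+\frac{\|a_0-\phi(w_0)\|}{\sqrt{\pi\theta T}}+\frac{2\Lambda}{\pi\theta}\|w_t-w_{t-1}\|_T .
$$

*Proof.* Put $p=\pi\theta$ and $e_t=a_{t-1}-\phi(w_t)$. Without a refresh, $a_t-\phi(w_t)$ equals $e_t$. With a refresh, it has mean $(1-\theta)e_t+\theta b_t$ and variance at most $\theta^2s^2$. By convexity of the square,

$$
\mathbb E_t\|a_t-\phi(w_t)\|^2\le(1-p)\|e_t\|^2+p\big(\|b_t\|^2+\theta s^2\big).
$$

Let $N=\|e_t\|_T$ and $M=\|a_{t-1}-\phi(w_{t-1})\|_T$. Take expectations and average over $t=1,\dots,T$. Adding $\|a_0-\phi(w_0)\|^2/T$ to both sides and dropping the term $t=T$ on the left gives

$$
M^2\le(1-p)N^2+pr^2,\qquad r:=\Big(\|b_t\|_T^2+\theta s^2+\frac{\|a_0-\phi(w_0)\|^2}{pT}\Big)^{1/2}.
$$

By the triangle inequality, $N-M\le\delta:=\Lambda\|w_t-w_{t-1}\|_T$. If $N>r$, then

$$
pN(N-r)\le p(N^2-r^2)\le N^2-M^2\le2N(N-M)\le2N\delta .
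$$

So $N\le r+2\delta/p$ in all cases. Finally, $r$ is at most the sum of the square roots of its three terms. ∎

The next lemma computes the mean and variance of the two inputs to which Lemma 1 will be applied. It concerns a single batch.

**Lemma 2** (One batch). *Condition on the history at iteration $t$.*

*(i) Given $x_i\in\mathcal B$, the sample $\hat g_i(w_t)$ has mean $g_i(w_t)$ and $\operatorname{sd}(\hat g_i(w_t))\le\sigma_u:=\sigma/\sqrt B+\kappa\epsilon$.*

*(ii) The bias $b_t=\mathbb E_tm_t-\nabla F(w_t)$ satisfies*

$$
\|b_t\|\le L_fC_g\Big(\kappa\epsilon+\frac1n\sum_i|u_{i,t-1}-g_i(w_t)|\Big).
$$

*(iii) $\operatorname{sd}(m_t)\le\sigma_m/\sqrt B$.*

*Proof.* The function $\exp(\cdot/\tau)$ is $\kappa$-Lipschitz on $[-1,1]$. Hence Jensen's inequality and (d) give

$$
\mathbb E_{\mathcal A}|g_i(w;\mathcal A)-g_i(w)|^2\le\mathbb E_{\mathcal A,\mathcal A'}|g_i(w;\mathcal A)-g_i(w;\mathcal A')|^2\le\kappa^2\epsilon^2. \tag{2}
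$$

(i) By (c) and (2), each of the two terms averaged in $\hat g_i(w_t)$ has mean $g_i(w_t)$ and standard deviation at most $\sigma_u$. So does their average.

(ii) The history fixes the weights $f'(u_{i,t-1})$, so (c) gives

$$
b_t=\frac1n\sum_i\mathbb E_{\mathcal A}\Big[\big(f'(u_{i,t-1})-f'(g_i(w_t;\mathcal A))\big)\nabla g_i(w_t;\mathcal A)\Big].
$$

The $i$-th summand has norm at most $L_fC_g\,\mathbb E_{\mathcal A}|u_{i,t-1}-g_i(w_t;\mathcal A)|$. Insert $g_i(w_t)$ and use (2).

(iii) The first term of $m_t$ contributes at most $\sigma/\sqrt B$, by (b). In the second term, replace each $\mathcal B_i$ by $\mathcal S_i$. By (c) and the triangle inequality, this changes it by at most $C_f\sigma/\sqrt B$ in $L^2$.

What remains is an average of $B$ vectors of norm at most $C_fC_g$, each determined by one draw and its augmentations. With replacement they are independent. Without replacement, the expected inner product of any two of them, after centering, is $-\frac1{n(n-1)}\sum_i\|\mu_i-\bar\mu\|^2\le0$. Here $\mu_i$ is the mean of such a vector when its image is $x_i$, and $\bar\mu=\frac1n\sum_i\mu_i$. In both cases the average has standard deviation at most $C_fC_g/\sqrt B$. Adding the three contributions gives (iii). ∎

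We now prove the theorem. Put $V=\|v_{t-1}\|_T$. Since $w_t-w_{t-1}=-\eta v_{t-1}$ for all $t\ge1$, we have $\|w_t-w_{t-1}\|_T=\eta V$.

**Step 1: the scalars.** For each $i$, apply Lemma 1 to $a_t=u_{i,t}$ with $\phi=g_i$, $\Lambda=C_g$, $\theta=\gamma$ and $\pi=q$. By Lemma 2(i), there is no bias and we may take $s=\sigma_u$. Averaging over $i$ gives

$$
\frac1n\sum_i\|u_{i,t-1}-g_i(w_t)\|_T\le\sigma_u\sqrt\gamma+\frac{U_0}{\sqrt{q\gamma T}}+\frac{2C_g\eta}{q\gamma}V. \tag{3}
$$

**Step 2: the momentum.** Apply Lemma 1 to $a_t=v_t$ with $\phi=\nabla F$, $\Lambda=L_F$, $\theta=\beta$ and $\pi=1$. By Lemma 2(iii),

$$
\|v_{t-1}-\nabla F(w_t)\|_T\le\|b_t\|_T+\sigma_m\sqrt{\frac\beta B}+\frac{\|\nabla F(w_0)\|}{\sqrt{\beta T}}+\frac{2L_F\eta}{\beta}V .
$$

Bound $\|b_t\|_T$ by Lemma 2(ii) and (3), and note that $\kappa\epsilon+\sigma_u\sqrt\gamma\le\sigma\sqrt{\gamma/B}+2\kappa\epsilon$. With (1), this gives

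$$
\|v_{t-1}-\nabla F(w_t)\|_T\le R+2\eta\left(\frac{L_F}\beta+\frac{L_fC_g^2}{q\gamma}\right)V\le R+\frac V2. \tag{4}
$$

**Step 3: descent.** Expand $F(w_{t-1})$ around $w_t$. Since $\nabla F$ is $L_F$-Lipschitz,

$$
\begin{aligned}
\frac2\eta\big(F(w_{t-1})-F(w_t)\big)&\ge2\langle\nabla F(w_t),v_{t-1}\rangle-\eta L_F\|v_{t-1}\|^2\\
&=\|\nabla F(w_t)\|^2+(1-\eta L_F)\|v_{t-1}\|^2-\|v_{t-1}-\nabla F(w_t)\|^2 .
\end{aligned}
$$

By (1), $\eta L_F\le1/4$. Take expectations, average over $t=1,\dots,T$, and use (4):

$$
\|\nabla F(w_t)\|_T^2+\frac34V^2\le\frac{2\Delta}{\eta T}+\Big(R+\frac V2\Big)^2\le\frac{2\Delta}{\eta T}+2R^2+\frac12V^2 .
$$

This proves the explicit bound. Condition (1) also gives $\frac1\beta\le\frac1{4L_F\eta}$ and $\frac1{q\gamma}\le\frac1{4L_fC_g^2\eta}$. Hence $R^2=O(\frac1{\eta T}+\frac{\beta+\gamma}B+\epsilon^2)$. ∎

## C Proof of Theorem 2

Relative to $\nabla F_{v2}(w_t)$, the bias of $m_t$ is

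$$
b_t=\frac1n\sum_i\big(f'(u_{i,t-1})-f'(g_i(w_t))\big)\nabla g_i(w_t).
$$

So Lemma 2(ii) holds without the term $\kappa\epsilon$. Run Steps 1–3 for $F_{v2}$, using the given $\sigma_u$ in (3). The expression $\sigma\sqrt{\gamma/B}+2\kappa\epsilon$ in $R$ is replaced by $\sigma_u\sqrt\gamma$, which gives the stated bound. ∎

## D Proof of Corollary 1

Put $H_0=I$. We still have $\|w_t-w_{t-1}\|_T\le\eta V$, so Steps 1 and 2 give (4) with $R+cV/2$ on the right.

In Step 3, write $H=H_{t-1}$, $v=v_{t-1}$ and $h=\nabla F(w_t)$. Since $2h^\top Hv=h^\top Hh+v^\top Hv-(v-h)^\top H(v-h)$,

$$
\begin{aligned}
\frac2\eta\big(F(w_{t-1})-F(w_t)\big)&\ge2h^\top Hv-\eta L_F\|v\|^2\\
&\ge c\|h\|^2+(c-\eta L_F)\|v\|^2-\|v-h\|^2 .
\end{aligned}
$$

Now $\eta L_F\le c/4$. Averaging as before gives

$$
c\|\nabla F(w_t)\|_T^2+\frac{3c}4V^2\le\frac{2\Delta}{\eta T}+2R^2+\frac{c^2}2V^2 .
$$

The claim follows because $c\le1$. ∎
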